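# A Convexity Proof of Corrected Semi-Local Convergence Criteria for a Class of Derivative-Free Iterative Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Regmi, Argyros, Shakhno and Yarmola stated a semi-local convergence theorem for a six-parameter class of divided-difference methods in a Banach space. It assumes Lipschitz conditions, an invariant ball and one of two scalar criteria, and its proof uses a sequence of recurrent functions. We give a shorter proof without these functions. Along a geometric sequence with ratio $w$, the inequality needed at step $n\ge1$ is affine in $w^{n-1}$, so it suffices to test it at two points. A quadratic example shows that the theorem is false as printed. We therefore prove it with three constants, one index and one sign corrected. The conclusion is unchanged, and the two corrected criteria become special cases of a single one.

**Keywords:** iterative method; Banach space; divided difference; semi-local convergence; majorizing sequence

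**MSC:** 65J15; 49M15

## 1. Introduction

Let $X$ be a Banach space and let $F:\Omega\subseteq X\to X$ be continuous. We seek a solution $x_*$ of

$$F(x)=0. \tag{1}$$

Newton's method requires the derivative of $F$. A common substitute is a divided difference, that is, a map $[\cdot,\cdot;F]:\Omega\times\Omega\to L(X,X)$ with $[y,x;F](y-x)=F(y)-F(x)$. For real numbers $a,b,c,d,p,q$, put

$$G(y,x)=ay+bx+cF(y),\qquad H(y,x)=dy+px+qF(y).$$

Regmi, Argyros, Shakhno and Yarmola [1] studied the method

$$x_{n+1}=x_n-T_n^{-1}F(x_n),\qquad T_n=[G_n,H_n;F],\qquad n=0,1,2,\ldots, \tag{2}$$

where $G_n=G(x_n,x_{n-1})$ and $H_n=H(x_n,x_{n-1})$. With unlisted parameters equal to zero, it includes the following methods:

- Newton: $a=d=1$, when $[x,x;F]=F'(x)$;
- Secant: $a=p=1$;
- Kurchatov: $a=2$, $b=-1$, $p=1$;
- Steffensen: $a=c=d=1$.

**Motivation.** The main result of [1] is its semi-local Theorem 1. Bounding the steps by those of a scalar sequence is the classical technique of Kantorovich, developed in [2–4]. The delicate part is to prove that this sequence converges. In [1] it is compared with a geometric series, as in [5], by the recurrent functions of Argyros and Hilout [6,7]. That argument uses a rescaled sequence with eight more parameters, a family of polynomials, a relation between consecutive polynomials, a limit function and two cases. Simplified proofs for Newton's method appear in [8,9].

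**Novelty.** We replace the recurrent functions by one fact: an affine function on $[0,1]$ attains its maximum at an endpoint. The closest antecedent known to us is the relation [1, (13)], which is a differenced form of this affine dependence. The operator estimates are the classical ones, also used in [1]. We only shorten them, by reading them off three identities.

The printed statement cannot be proved, because it is false (Example 2), and so is the lemma on which it rests (Example 3). Remark 1 lists our corrections, each of which comes from the calculations in [1] itself. Our theorem also holds whenever the corrected scalar sequence has positive denominators and is bounded, whatever criterion is used to verify this. The independent local theorem of [1] is not considered.

Section 2 treats the scalar sequence and Section 3 the method. Examples and conclusions are in Sections 4 and 5.

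## 2. Majorizing Sequence

Let $L_0,L,\lambda,h,\eta,\eta_0,\bar\eta$ be nonnegative. Define the parameters

$$
\begin{gathered}
\alpha=|1-a|+|1-d|,\qquad \beta=\lambda(|c|+|q|),\qquad \gamma=|1-a-b|+|1-d-p|,\\
\delta=\gamma\bar\eta+(|c|+|q|)\eta_0,\qquad A=|a|+|d|+\beta,\qquad B=|b|+|p|,\qquad C=Bh.
\end{gathered}\tag{3}
$$

Starting from $e_0=\eta$ and $r_0=0$, define

$$r_{n+1}=r_n+e_n,\qquad e_{n+1}=\frac{\nu_n}{1-\mu_n}\,e_n, \tag{4}$$

where

$$
\begin{gathered}
\mu_n=L_0(Ar_{n+1}+Br_n+C),\qquad \nu_0=L(\eta+Bh+\delta),\\
\nu_n=L(e_n+\alpha e_{n-1}+\beta r_n+\gamma r_{n-1}+\delta)\quad(n\ge1).
\end{gathered}
$$

The majorizing sequence is $s_n=h+r_n$. The property we need is

**(M)** $\mu_n<1$ for every $n\ge 0$, and $s_*=h+\sum_{n\ge0}e_n$ is finite.

For $w\in(0,1)$, put $S=\eta/(1-w)$ and define the affine function

$$
\begin{aligned}
\varphi(z)={}&L\big[(w+\alpha)\eta z+\beta S(1-wz)+\gamma S(1-z)+\delta\big]\\
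&+wL_0\big[AS(1-w^2z)+BS(1-wz)+C\big].
\end{aligned}
$$

Our criterion consists of

$$L_0C<1,\qquad 0\le\frac{\nu_0}{1-\mu_0}\le w, \tag{5}$$

together with

**(K)** $\varphi(0)\le w$ and $\varphi(1)\le w$.

For comparison we state the two criteria of [1], corrected as in Remark 1 and multiplied by $1-L_0C$. Each consists of (5) and one of the following:

**(I)** $\varphi(0)+\kappa=w$ and $g(w)\ge0$;

**(II)** $\varphi(1)+\kappa\le w$ and $g(w)\le0$.

Here $\kappa=h\big(L(\beta+\gamma)+wL_0(A+B)\big)\ge0$ and

$$g(w)=L_0w^2(Aw+B)+L\big((w+\alpha)(w-1)+\beta w+\gamma\big).$$

Each of (I) and (II) implies (K), because $\kappa\ge 0$ and $\varphi(0)-\varphi(1)=S\,g(w)$.

**Lemma 1.** *Suppose that (5) and (K) hold for some $w\in(0,1)$. Then (M) holds, $0\le e_n\le\eta w^n$ for all $n$, and $\{s_n\}$ is nondecreasing with limit $s_*\in[h+\eta,\,h+S]$.*

**Proof.** Let $\hat\mu_n$ and $\hat\nu_n$ be the values of $\mu_n$ and $\nu_n$ when every $e_k$ is replaced by $\eta w^k$, and hence every $r_k$ by $S(1-w^k)$. The inequality $\varphi(0)\le w$ gives $L_0((A+B)S+C)\le1$. Therefore

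$$\hat\mu_n\le w^{n+1}L_0C+(1-w^{n+1})L_0\big((A+B)S+C\big)<1.$$

For $n\ge1$, substitution and (K) give

$$\hat\nu_n+w\hat\mu_n=\varphi(w^{n-1})\le\max\{\varphi(0),\varphi(1)\}\le w.$$

Thus $\hat\nu_n/(1-\hat\mu_n)\le w$ for $n\ge1$. By (5), this also holds for $n=0$.

Now suppose that $0\le e_k\le\eta w^k$ for $k\le n$, as is true for $n=0$. All coefficients in $\mu_n$ and $\nu_n$ are nonnegative, so $\mu_n\le\hat\mu_n<1$ and $0\le\nu_n\le\hat\nu_n$. By (4), $0\le e_{n+1}\le we_n\le\eta w^{n+1}$. This completes the induction, and summation gives the bounds on $s_*$. □

**Remark 1.** Our $\mu_n$ and $\nu_n$ correspond to $\mu_{n+1}$ and $\lambda_{n+1}$ in [1]. The corrections are as follows.

(a) The printed constants are $A=|a|+|d|+\lambda|c|$ and $C=(|c|+|p|)h$. Adding the estimates [1, (22), (23)] gives the values in (3).

(b) The sequence [1, (5)] has $(\alpha-\gamma)h$ in $\nu_0$ where we have $Bh$. This comes from bounding $\|x_{-1}-x_0\|$ by $-h$. Bounding it by $h$ would give $(\alpha+\gamma)h$, which is at least our value $Bh$.

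(c) In [1, (10), (11)], the geometric sums that bound the denominator are too short, since $\mu_n$ involves $r_{n+1}$ and $r_n$. With the index corrected, the recurrent functions satisfy
$$(1-L_0C)Q_n(w)=\varphi(w^{n-1})+\kappa-w,$$
and the printed term $L_0w(Aw+B)$ of $g$ becomes $L_0w^2(Aw+B)$. The several displays of $Q_n$ and $Q_\infty$ in [1] lead to different values of $\kappa$, all nonnegative, which is all that we use.

(d) Condition (II) is printed with $g(w)\ge0$, whereas its proof in [1] uses $g(w)\le0$.

For the Newton and Secant methods, (a) and (b) change nothing. We do not claim that each correction is separately necessary.

**Remark 2.** Nothing is lost by testing only the endpoints. Taking $n=1$ and letting $n\to\infty$ shows that (K) is also necessary for the inequalities $\hat\nu_n+w\hat\mu_n\le w$, $n\ge1$. These are the inequalities that the recurrent functions serve to verify.

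## 3. Semi-Local Convergence

Write $U[x_0,\rho]$ for the closed ball with center $x_0$ and radius $\rho$, and put

$$u=(a+b-1)x_0+cF(x_0),\qquad v=(d+p-1)x_0+qF(x_0).$$

We use the following conditions (R). They are those of [1] when $\rho=s_*$ and (R₃) is verified by (I) or (II).

**(R₁)** The points $x_{-1},x_0$ lie in $\Omega$, the operator $T_0$ is defined and invertible, and
$$\|x_{-1}-x_0\|\le h,\quad \|T_0^{-1}F(x_0)\|\le\eta,\quad \|F(x_0)\|\le\eta_0,\quad \|x_0\|\le\bar\eta.$$

**(R₂)** For all $x,y,z\in\Omega$, whenever the divided differences involved are defined,
$$
\begin{aligned}
\|T_0^{-1}([G(y,x),H(y,x);F]-T_0)\|&\le L_0\big(\|G(y,x)-G_0\|+\|H(y,x)-H_0\|\big),\\
\|T_0^{-1}([z,y;F]-[G(y,x),H(y,x);F])\|&\le L\big(\|z-G(y,x)\|+\|y-H(y,x)\|\big),\\
\|F(y)-F(x_0)\|&\le\lambda\|y-x_0\|.
\end{aligned}
$$

**(R₃)** Either (5) holds with one of (I), (II), (K) for some $w\in(0,1)$, or (M) holds. Moreover, some $\rho\ge s_*$ satisfies
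$$\|u\|\le\rho\,(1-|a|-|b|-\lambda|c|),\qquad \|v\|\le\rho\,(1-|d|-|p|-\lambda|q|). \tag{6}$$

**(R₄)** $U[x_0,\rho]\subseteq\Omega$.

**Theorem 1.** *Suppose that conditions (R) hold, with the parameters (3) and the sequence (4). Then the iterates of method (2) are well defined, remain in $U[x_0,s_*]$, and converge to a solution $x_*\in U[x_0,s_*]$ of equation (1). Moreover, $\|x_*-x_n\|\le s_*-s_n$ for all $n\ge0$.*

**Proof.** By Lemma 1, (M) holds in every case. Let $U=U[x_0,\rho]$. For $x,y\in U$, the identity

$$G(y,x)-x_0=a(y-x_0)+b(x-x_0)+c\big(F(y)-F(x_0)\big)+u,$$

together with (R₂) and (6), gives $G(y,x)\in U$. Likewise $H(y,x)\in U$. So all divided differences below are defined as long as the iterates lie in $U$. Note that $x_{-1}\in U$, since $h\le s_*$.

We prove by induction that

$$T_n\text{ is invertible}\quad\text{and}\quad\|x_{n+1}-x_n\|\le e_n. \tag{7}$$

For $n=0$ this is (R₁). Assume it for the indices $0,\ldots,n$. Then $\|x_k-x_0\|\le r_k\le s_*$ for $0\le k\le n+1$. We have

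$$
\begin{aligned}
G_{n+1}-G_0&=a(x_{n+1}-x_0)+b(x_n-x_{-1})+c\big(F(x_{n+1})-F(x_0)\big),\\
x_n-G_n&=(1-a)(x_n-x_{n-1})+(1-a-b)(x_{n-1}-x_0)-c\big(F(x_n)-F(x_0)\big)-u.
\end{aligned}
$$

For $n=0$, the first two terms on the right of the last line combine to $b(x_0-x_{-1})$. The same identities hold for $H$, with $d,p,q,v$ in place of $a,b,c,u$. Take norms and add, using $\|x_n-x_{-1}\|\le r_n+h$ and $\|u\|+\|v\|\le\delta$. By (R₂),

$$
\begin{aligned}
\|T_0^{-1}(T_{n+1}-T_0)\|&\le L_0\big(\|G_{n+1}-G_0\|+\|H_{n+1}-H_0\|\big)\le\mu_n,\\
\|T_0^{-1}([x_{n+1},x_n;F]-T_n)\|&\le L\big(e_n+\|x_n-G_n\|+\|x_n-H_n\|\big)\le\nu_n.
\end{aligned}
$$

Since $\mu_n<1$, the Neumann series shows that $T_{n+1}$ is invertible and $\|T_{n+1}^{-1}T_0\|\le1/(1-\mu_n)$. By (2), $F(x_{n+1})=([x_{n+1},x_n;F]-T_n)(x_{n+1}-x_n)$, so

$$\|T_0^{-1}F(x_{n+1})\|\le\nu_ne_n=(1-\mu_n)e_{n+1}. \tag{8}$$

Multiplying the last two bounds gives $\|x_{n+2}-x_{n+1}\|\le e_{n+1}$, which proves (7).

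As $\sum e_n$ converges, $\{x_n\}$ has a limit $x_*\in U[x_0,s_*]$, and $\|x_*-x_n\|\le\sum_{k\ge n}e_k=s_*-s_n$. The right side of (8) is at most $e_{n+1}$, which tends to zero. Hence $F(x_*)=0$ by continuity. □

**Remark 3.** (a) Both proofs remain valid if $A$, $C$ or $\nu_0$ is enlarged. The printed constants of [1] are therefore covered whenever they are not smaller than ours.

(b) Under (M), the proof uses $\mu_n$ and $\nu_n$ only as upper bounds. So it also covers the variant [1, (4)], with $A$ and $C$ as in (3). That variant has $\gamma r_{n+1}$ in place of $\gamma r_{n-1}$ and $\nu_0=L(\eta+\alpha h+\gamma\eta+\delta)$, and (6) implies $Bh\le\alpha h$. The alternative (M) and the choice $\rho\ge s_*$ correspond to Lemma 2 and Remark 3 of [1].

(c) If $\rho,\lambda>0$, the inequalities (6) exclude the Kurchatov and Steffensen methods. They are used only to place $G_n$ and $H_n$ in $\Omega$. They may be replaced by the assumption that $G$ and $H$ map $U\times U$ into $\Omega$, and then the same proof applies to these two methods.

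## 4. Numerical Examples

**Example 1 (sharpness for Newton's method).** Here $A=2$ and $B=C=\alpha=\beta=\gamma=\delta=0$. Take $L_0=L>0$ and $w=1/2$. Then $\varphi(0)=\varphi(1)=2L\eta$, so (5) and (K) together are equivalent to $4L\eta\le1$. This is Kantorovich's condition for the Lipschitz constant $2L$. For $F(x)=Lx^2-x+\eta$ and $x_0=0$, it is exactly the condition for a real zero to exist.

**Example 2 (the printed theorem is false).** Let $X=\mathbb R$, $\Omega=[-1,1]$, $b=d=1$, $a=c=p=q=0$, and

$$F(x)=x^2-\tfrac34x+\tfrac3{20},\qquad [y,x;F]=x+y-\tfrac34,\qquad x_{-1}=-\tfrac14,\qquad x_0=0.$$

Then $T_0=-1$. Conditions (R₁) and (R₂) hold with $h=1/4$, $\eta=\eta_0=3/20$, $\bar\eta=0$, $L_0=L=1$ and $\lambda=2$.

The printed formulas of [1] give $A=B=\alpha=1$, $C=\beta=\gamma=\delta=0$, and

$$\frac{\nu_0}{1-\mu_0}=\frac8{17},\qquad Q_1(t)=\frac3{20}-\frac t5,\qquad g(t)=2t^2+t-1.$$

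So the printed condition (II) holds with $w=3/4$. The printed recursion for $r_n=s_n-h$ is

$$r_{n+2}=r_{n+1}+\frac{(r_{n+1}-r_n)(r_{n+1}-r_{n-1})}{1-r_{n+1}-r_n},\qquad r_{-1}=-\tfrac14,\quad r_0=0,\quad r_1=\tfrac3{20}.$$

These are the Secant iterates for the convex function $(r-\frac14)(r-\frac34)$, started to the left of its smaller zero. They increase to $1/4$, so $s_*=1/2$ exists.

Both inequalities (6) read $0\le0$, and $U[0,1/2]\subset\Omega$. Thus all printed hypotheses hold. However, $F$ has discriminant $-3/80$ and has no real zero.

**Example 3 (the index must be corrected).** For the Secant method, take $h=0$, $\eta=1$, $L_0=3/7$ and $L=1/14$. The printed functions are

$$Q_\infty(t)=\frac{6t}{7(1-t)}-t,\qquad Q_1(t)=\frac1{14}-\frac t2,\qquad g(t)=\frac{t^2}2+\frac{3t}7-\frac1{14}.$$

All three vanish at $w=1/7$, and $\nu_0/(1-\mu_0)=1/8\le w$. Hence the printed (I) holds, and the printed (II) holds with either sign of $g$.

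Yet $s_2=9/8$ and $s_3=99/80$, which exceeds the asserted bound $7/6$. Also $\mu_2=81/80>1$, so $s_4<s_3$. Criterion (K) rejects this $w$, since $\varphi(1)=73/343>1/7$.

## 5. Conclusions

Under conditions (R), with the corrections of Remark 1, the semi-local theorem of [1] follows from an endpoint test and two short inductions. The two criteria of [1] correspond to the two possible signs of the slope of one affine function. The test uses only that the numerator and denominator of the step ratio are affine in the steps and their partial sums, so it may be useful for other majorizing sequences of this form.
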